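# Solvency, runs and the cost of pooling in $N$-player finite fuel games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite fuel games of Guo, Tang and Xu, in which $N$ Brownian players spend fuel to stay near their centre of mass. We take $N\ge3$, a uniformly convex cost and feedback strategies, and we allow fuel to be wasted. When the fuel is pooled, every Nash equilibrium is *solvent*: until the pool runs out, it holds enough to bring all players to their median. This boundary is sharp, does not depend on the cost or the discount rate, and contracts as fuel is spent. In the Brownian filtration we characterize all equilibria that do not empty the pool at once. We also construct Markov perfect ones. For players who start together, a small pool $y$ is worth at most order $y^2$. The same holds in subgame perfect equilibrium on every network whose resources each have at least three users. By contrast, every player gains order $y$ if the whole stock is given to one of them. For a large pool, the best equilibrium is asymptotically efficient.

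## 1. Introduction

In the finite fuel problem [4, 5], one controller keeps a Brownian motion near a target with a limited stock of fuel. She reflects it at a threshold that recedes as the stock falls. Guo, Tang and Xu [15] turned this problem into a game. Player $i$ has position
$$X^i_t=x^i+B^i_t+\xi^{i+}_t-\xi^{i-}_t,\qquad i=1,\dots,N,$$
and minimizes
$$\mathbb E\int_0^\infty e^{-\alpha t}\,h\Big(X^i_t-\frac1N\sum_jX^j_t\Big)dt .$$
Controls consume fuel. In game $C_p$ there is one common pool, in game $C_d$ each player has her own stock, and in game $C$ a network says who may draw on which resource.

Two questions drive [15]. What is the shape of the equilibrium waiting region? Should fuel be pooled or divided? The answers proposed there are that each player reflects at the one-player threshold, and that pooling is cheapest.

We show that for $N\ge3$ the answers are different, because a player who shares a resource can take it before the others do. The game is governed by the *spread*
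$$S(\mathbf x):=\min_{c\in\mathbb R}\sum_{i=1}^N|x^i-c|,$$
which is the fuel needed to bring everyone to a median.

**Main contributions.** Throughout, $N\ge3$, $h$ is even with $h''$ between two positive constants, strategies are in feedback form, and fuel may be wasted.

(i) In every Nash equilibrium (NE) of $C_p$, the stock satisfies $Y_t\ge S(\mathbf X_t)$ until it runs out (Theorem 4.2). So the waiting region collapses onto the diagonal as the stock tends to zero, whereas the one-player region widens. Fuel survives time zero in some NE if and only if $y>S(\mathbf x)$.

(ii) In the Brownian filtration, we characterize by one inequality all NEs of $C_p$ in which fuel survives time zero (Theorem 4.5). Each can be made subgame perfect. In each, all players are at the same point when the fuel runs out.

(iii) Whenever $y>S(\mathbf x)$, we construct a Markov perfect equilibrium of $C_p$ in which the players wait inside a moving polyhedron (Theorem 4.6).

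(iv) Consider any network whose resources each have at least three users. Every subgame perfect equilibrium exhausts a total stock $y$ in expected time at most $6N^2y^2$ (Theorem 6.1).

(v) For players who start together with little fuel, the ranking of [15] is reversed. Every player prefers giving the whole stock to one owner to any NE of $C_p$, and to any subgame perfect equilibrium of the networks in (iv) (Theorem 7.1). With much fuel, the best equilibrium of $C_p$ has total cost within a factor $1+O(1/y)$ of the optimum (Theorem 7.2).

For $N\ge3$ these results contradict [15, Theorem 4.3]. Remark 4.4 locates the gap. Appendix A shows that solvency also holds for limits of approximate equilibria of discrete-time games, so it does not come from a continuous-time convention.

**Related work.** Feedback equilibria of singular control games have been built mainly for two players [9, 10]. Dianetti and Ferrari [12] obtain open-loop equilibria of submodular $N$-player games. Ekström and Lindensjö [13] study competitive extraction from a one-dimensional diffusive stock. Back and Paulsen [3] showed that preemption can stop reflection strategies from forming a closed-loop equilibrium.

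The mechanism here has several economic ancestors. Reinganum and Stokey [17] showed that a common stock can be exhausted at once as the period of commitment vanishes. Preemption in timing games goes back to Fudenberg and Tirole [14]. For winner-takes-all games driven by diffusions, Christensen and Oliú [8, Remark 2.12] observe that waiting fails when the prize cannot cover everyone's option of stopping now. Our resource is divisible and our players can be satiated, and this produces a nontrivial boundary. Runs on a finite reserve appear in [11, 16, 18]. We borrow from Abreu [1] the use of a worst equilibrium as a punishment. Our argument at the largest deficit resembles that of Bulow and Rogoff [7] at the largest debt. We know of no earlier characterization of the equilibria of a finite fuel game with three or more players.

**Notations and organization.** Vectors are bold, $|\cdot|$ is the $\ell^1$ norm, and $\mathbb E_t$ is expectation given $\mathcal F_t$. Constants $c,C$, and those in $O(\cdot)$, depend only on $N,h,\alpha$. Section 2 sets up the games and Section 3 collects the tools. Sections 4, 5 and 6 treat $C_p$, $C_d$ and $C$. Section 7 compares them.

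## 2. Problem Setup

**Controlled dynamics.** Let $\mathbf B$ be a standard $N$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The filtration is the players' common information and may contain randomization. The *Brownian filtration* is the augmented filtration of $\mathbf B$.

A control of player $i$ is a pair $(\xi^{i+},\xi^{i-})$ of adapted, nondecreasing, càdlàg processes, null at $0-$. It moves her by $\xi^i=\xi^{i+}-\xi^{i-}$ and consumes $\check\xi^i=\xi^{i+}+\xi^{i-}$.

> **H1.** $N\ge3$ and $\mathbf X_t=\mathbf x+\mathbf B_t+\boldsymbol\xi_t$.

A player may waste fuel by pushing both ways at once. In [15] the pair is minimal, so waste takes an arbitrarily short time rather than no time. Remark 4.3 treats that convention.

**Game objective.** Put $h^i(\mathbf x)=h(x^i-\frac1N\sum_jx^j)$.

> **H2.** $h\in C^2(\mathbb R)$ is even, $h(0)=0$, and $0<k\le h''\le K$.

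Both assumptions are in force throughout. The cost and the continuation cost of player $i$ are
$$J^i=\mathbb E\int_0^\infty e^{-\alpha t}h^i(\mathbf X_t)\,dt,\qquad V^i_t=\mathbb E_t\int_t^\infty e^{-\alpha(s-t)}h^i(\mathbf X_s)\,ds ,$$
with $V^i$ taken càdlàg.

Write $\tilde x^i=x^i-\frac1{N-1}\sum_{j\ne i}x^j$. Then $h^i(\mathbf x)=\ell(\tilde x^i)$, where $\ell(z)=h(\frac{N-1}Nz)$. With no fuel, player $i$ pays $p(\tilde x^i)$, where
$$p(z)=\mathbb E\int_0^\infty e^{-\alpha t}\ell(z+\tilde B^1_t)\,dt .$$
The function $p$ is even and $C^2$. For constants $0<\kappa\le L$,
$$\alpha p-\frac N{2(N-1)}p''=\ell,\qquad \kappa\le p''\le L. \tag{2.1}$$
Its minimum is $p_0:=p(0)>0$.

The spread is a seminorm. By duality, $S(\mathbf x)=\max_{\mathbf q\in Q}\langle\mathbf q,\mathbf x\rangle$, where $Q$ is the finite set of vertices of $\{\mathbf q:\sum_i q_i=0,\ |q_i|\le1\}$. We have
$$\sum_i\tilde x^i=0,\qquad |\tilde x^i|\le S(\mathbf x)\le\min(|\mathbf x|,|\tilde{\mathbf x}|). \tag{2.2}$$

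**Admissible control policies.** There are $M$ resources with initial stocks $\mathbf y\in\mathbb R^M_+$. A $0$–$1$ matrix $\mathbf A=(a_{il})$ has $a_{il}=1$ when player $i$ is a user of resource $l$. Player $i$ can reach the amount $R_i(\mathbf y)=\sum_la_{il}y^l$. As in [15], she draws on her resources in proportion to their current stocks.

Requested controls are executed while the fuel lasts. Jumps requested at the same instant are served in order of index, and a request that cannot be met in full is scaled down. An *outcome* $\boldsymbol\xi$ is a tuple of executed controls. The stocks then satisfy
$$|\mathbf Y_t|=|\mathbf y|-\sum_i\check\xi^i_t .$$
The *exhaustion time* is $\tau=\inf\{t\ge0:\mathbf Y_t=0\}$. Game $C_p$ has one resource, used by everyone. Game $C_d$ has $\mathbf A=\mathbf I_N$.

**Game formulation and game criterion.** Suppose player $i$ deviates from an outcome, and let $\theta$ be the infimum of the times at which her new control differs from the old one. The others keep their controls on $[0,\theta]$. They may react afterwards, even immediately after $\theta$. Costs depend only on the right-continuous version of the resulting controls, which is the version we record.

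**Definition 2.1.** An outcome $\boldsymbol\xi$ is an *NE* if every deviation of every player $i$ admits a reaction that leaves her cost at least $J^i(\boldsymbol\xi)$. A rule prescribing play after every history is *subgame perfect* if, after every history, no player gains by deviating while the others follow the rule. It is *Markov perfect* if it also depends only on the current state.

This notion of NE allows every possible reaction, which makes necessary conditions as strong as possible. The verification theorem [15, Theorem 3.1] also lets the others react, through its conditions (iii) and (vii). One could instead freeze the others' controls and reserve their future consumption for them. We make no claim about that open-loop problem when resources are shared.

## 3. NE Game Solution: Seizure and a Static Approximation

### 3.1. Seizing the pool

In $C_p$, player $i$ *seizes* the pool at $(\mathbf x,y)$ by requesting a jump that consumes $y$ and moves her by $-\operatorname{sgn}(\tilde x^i)\min(|\tilde x^i|,y)$.

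**Lemma 3.1.** *Every NE of $C_p$ satisfies, almost surely,*
$$V^i_t\le p\big((|\tilde X^i_t|-Y_t)^+\big)\qquad\text{for all }i\text{ and }t\ge0. \tag{3.1}$$

*Proof.* Both sides are right-continuous. It is therefore enough to treat a time $t>0$ at which $Y$ is almost surely continuous, since this excludes only countably many times. Let $\Lambda\in\mathcal F_t$ be the event that (3.1) fails for player $i$ at $t$. On $\Lambda$ we have $Y_t>0$. Let her seize the pool at time $t$ on $\Lambda$. Nobody else jumps at $t$, and no fuel is left to react with. Her continuation cost becomes the right side of (3.1). Hence $\mathbb P(\Lambda)=0$. ∎

In a *run*, all players try to seize the pool.

**Lemma 3.2.** *At any state of $C_p$, no player gains by deviating from a run.*

*Proof.* Whatever one player does, the pool is emptied at that instant. In the run, player 1 is served and ends with $|\tilde X^1|=(|\tilde x^1|-y)^+$. By (2.2), no use of the fuel makes this smaller. The requests of any other deviator are never reached. ∎

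### 3.2. Static approximation

The next lemma holds on any network. It says that the game is nearly static when the fuel is about to run out. The error is proportional to the remaining stock, which lets us treat arbitrarily small stocks. Put
$$\delta_t=\mathbb E_t\sup_{0\le s\le(\tau-t)^+}e^{-\alpha s}\max_i|\tilde B^i_{t+s}-\tilde B^i_t|,\qquad \delta^*=\mathbb E\sup_{s\ge0}e^{-\alpha s}\max_i|\tilde B^i_s| .$$
Then $\delta_t\le\delta^*<\infty$.

**Lemma 3.3.** *Fix an outcome, a player $i$ and a time $t$. Let $z=\tilde X^i_t$ and $\eta_s=\tilde\xi^i_{t+s}-\tilde\xi^i_t$. Then*
$$\Big|V^i_t-\mathbb E_t\int_0^\infty\alpha e^{-\alpha s}p(z+\eta_s)\,ds\Big|\le L|\mathbf Y_t|\,\delta_t. \tag{3.2}$$
*Consequently there is an $\mathcal F_t$-measurable vector $\mathbf b$ with $|\mathbf b|\le|\mathbf Y_t|$ such that*
$$V^i_t\ge p(\tilde X^i_t+\tilde b^i)-L|\mathbf Y_t|\,\delta_t\qquad\text{for all }i. \tag{3.3}$$
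*The same holds at $t=0-$, with $V^i_{0-}=J^i$ and unconditional expectations.*

*Proof.* Let $W_s=\tilde B^i_{t+s}-\tilde B^i_t$. Apply Itô's formula to $e^{-\alpha s}p(z+W_s+\eta_s)$ and use (2.1). Since $\eta$ is bounded and $p'$ grows linearly, we obtain
$$V^i_t=p(z)+\mathbb E_t\int_{[0,\infty)}e^{-\alpha s}\int_0^1p'(z+W_s+\eta_{s-}+\lambda\Delta\eta_s)\,d\lambda\,d\eta_s. \tag{3.4}$$
The chain rule for $e^{-\alpha s}p(z+\eta_s)$ shows that the second term in (3.2) equals the same expression with $W$ replaced by $0$. The measure $d\eta$ is carried by $[0,(\tau-t)^+]$ and has total variation at most $|\mathbf Y_t|$. As $p'$ is $L$-Lipschitz, (3.2) follows.

Jensen's inequality gives (3.3) with $\mathbf b=\mathbb E_t\int_0^\infty\alpha e^{-\alpha s}(\boldsymbol\xi_{t+s}-\boldsymbol\xi_t)\,ds$. ∎

**Lemma 3.4.** *Let $\phi:\mathbb R^N\to\mathbb R$ be continuous, positively homogeneous, and positive somewhere. Let $H_\varepsilon=\inf\{s:\phi(\mathbf B_s)\ge\varepsilon\}$. Then*
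$$\omega_\phi(\varepsilon):=\mathbb E\sup_{s\le H_\varepsilon}e^{-\alpha s}\max_i|\tilde B^i_s|\longrightarrow0\qquad\text{as }\varepsilon\downarrow0 .$$

*Proof.* By scaling and Blumenthal's law, $\mathbf B$ enters the open cone $\{\phi>0\}$ immediately. So $H_\varepsilon\downarrow0$ almost surely, and dominated convergence applies. ∎

## 4. Nash Equilibrium for Game $C_p$

### 4.1. The solvency boundary

We start with a static fact: an insolvent pool cannot give every player what she could seize. This is where $N\ge3$ enters.

**Lemma 4.1.** *Let $y>0$, $D=S(\mathbf x)-y>0$ and $|\mathbf b|\le y$. Then some player $i$ has*
$$p(\tilde x^i+\tilde b^i)-p\big((|\tilde x^i|-y)^+\big)\ge\frac\kappa{8N^2}\,D\min(D,y).$$

*Proof.* Let $\mathbf z=\tilde{\mathbf x}+\tilde{\mathbf b}$. By (2.2), $|\mathbf z|\ge S(\mathbf x+\mathbf b)\ge D$ and $\sum_i z^i=0$. So one coordinate of $\mathbf z$ is at least $D/(2N)$, and another is at most $-D/(2N)$. One of these two players, say $i$, has $|b^i|\le y/2$. Since $N\ge3$,
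$$|\tilde b^i|\le|b^i|+\frac{y-|b^i|}{N-1}\le\frac{3y}4 .$$
Hence $g:=(|\tilde x^i|-y)^+\le(|z^i|-y/4)^+$. As $p'(u)\ge\kappa u$ for $u\ge0$,
$$p(z^i)-p(g)\ge\frac\kappa2\big(|z^i|^2-g^2\big)\ge\frac\kappa2|z^i|\min\Big(|z^i|,\frac y4\Big).$$
Now use $|z^i|\ge D/(2N)$. ∎

Define $T(\mathbf x,y)=\inf\{t\ge0:S(\mathbf x+\mathbf B_t)\ge y\}$.

**Theorem 4.2 (Solvency).** *Assume H1–H2. Consider an NE of $C_p$ from $(\mathbf x,y)$, or more generally an outcome satisfying (3.1). Then the following hold almost surely.*

*(i) $S(\mathbf X_t)\le Y_t$ for all $t<\tau$.*

*(ii) $\tau\le T(\mathbf x,y)$, where $\mathbb E\,T(\mathbf x,y)\le400\,(y/N)^2$. In particular, $\tau=0$ if $y\le S(\mathbf x)$.*

*(iii) If the filtration is Brownian, then $X^1_\tau=\dots=X^N_\tau$ on $\{\tau>0\}$.*

*Proof.* Assume $y>0$, and let $D_t=S(\mathbf X_t)-Y_t$ be the deficit.

**Step 1: the deficit is bounded.** Fix $t$. On $\{t<\tau,\ D_t>0\}$, combine (3.1), (3.3) and Lemma 4.1 to get
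$$\frac\kappa{8N^2}D_t\min(D_t,Y_t)\le LY_t\delta_t .$$
Dividing by $Y_t\in(0,y]$ gives
$$D_t\min(D_t/y,1)\le C\delta_t. \tag{4.1}$$
Let $D^*$ be the least nonnegative constant such that, almost surely, $D_t\le D^*$ for all $t<\tau$. It is finite, by (4.1) at rational times, the bound $\delta_t\le\delta^*$, and right-continuity.

**Step 2: the largest deficit is zero.** Suppose $D^*>0$ and let $0<\varepsilon<D^*/2$. For some rational $t$, the event $\Lambda=\{t<\tau,\ D_t>D^*-\varepsilon\}$ has positive probability. Choose an $\mathcal F_t$-measurable $\mathbf q\in Q$ with $\langle\mathbf q,\mathbf X_t\rangle=S(\mathbf X_t)$. A unit of fuel lowers $\langle\mathbf q,\mathbf X\rangle$ by at most one and lowers $Y$ by exactly one. So, whatever the controls,
$$D_{t+s}\ge\langle\mathbf q,\mathbf X_{t+s}\rangle-Y_{t+s}\ge D_t+\langle\mathbf q,\mathbf B_{t+s}-\mathbf B_t\rangle .$$
On $\Lambda$, the deficit exceeds $D^*$ when the last term reaches $\varepsilon$. The pool must be empty by then. Thus $\delta_t\le\max_{\mathbf q\in Q}\omega_{\langle\mathbf q,\cdot\rangle}(\varepsilon)$ on $\Lambda$, and (4.1) gives
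$$\frac{D^*}2\min\Big(\frac{D^*}{2y},1\Big)\le C\max_{\mathbf q\in Q}\omega_{\langle\mathbf q,\cdot\rangle}(\varepsilon).$$
Letting $\varepsilon\downarrow0$ contradicts Lemma 3.4. This proves (i).

**Step 3: the lifetime.** For $t<\tau$,
$$S(\mathbf x+\mathbf B_t)\le S(\mathbf X_t)+y-Y_t\le y .$$
Brownian motion leaves a closed convex set immediately after reaching its boundary. Hence $\tau\le T(\mathbf x,y)$.

Let $m=\lfloor N/2\rfloor\ge N/3$. The triangle inequality gives $S(\mathbf z)\ge\sum_{j\le m}|z^{2j-1}-z^{2j}|$. Take $\mathbf z=\mathbf x+\mathbf B_t$. If $S(\mathbf z)<y$, then at least half of these $m$ terms are below $2y/m$. Each term is that small with probability at most $2y/(m\sqrt{\pi t})$. By Markov's inequality,
$$\mathbb P\big(S(\mathbf x+\mathbf B_{t_0})<y\big)\le\tfrac12\qquad\text{for }t_0=\frac{64y^2}{\pi m^2}\text{ and every }\mathbf x .$$
The Markov property yields $\mathbb P(T>nt_0)\le2^{-n}$. So $\mathbb ET\le2t_0\le400(y/N)^2$.

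**Step 4: the final position.** For $t<\tau$, (i) and (2.2) give $|\tilde X^i_t|\le Y_t$. Then (3.1) reads
$$V^i_t\le p_0\qquad\text{for all }i\text{ and }t<\tau. \tag{4.2}$$
The process $e^{-\alpha t}V^i_t+\int_0^te^{-\alpha s}h^i(\mathbf X_s)\,ds$ is a martingale, so $V^i$ is continuous in the Brownian filtration. On $\{\tau>0\}$ we get $p(\tilde X^i_\tau)=V^i_\tau\le p_0$. Hence $\tilde X^i_\tau=0$ for every $i$. ∎

**Remark 4.3.** Two variants follow from the same proof.

(a) *No instantaneous waste.* If controls must be minimal, (3.1) still holds on $\{|\tilde X^i_t|>Y_t\}$. Use the deficit $D=S(\mathbf x)-(4N+1)y$. When $D>0$, the player found in Lemma 4.1 has $|z^i|>2y$, hence $|\tilde x^i|>y$. Steps 1–3 then give $S(\mathbf X_t)\le(4N+1)Y_t$ before $\tau$, and $\mathbb E\tau\le Cy^2$.

(b) *Heterogeneous players.* Let player $i$ pay $h_i(x^i-\sum_j\pi_{ij}x^j)$, with each $h_i$ satisfying H2. Suppose $\pi$ is an irreducible stochastic matrix with zero diagonal and entries at most $\beta<1$. Theorem 4.2 holds with the same $S$. Only Lemma 4.1 needs attention. The new vector $\mathbf z=(I-\pi)(\mathbf x+\mathbf b)$ has norm at least $cS(\mathbf x+\mathbf b)$ and is orthogonal to the positive invariant law of $\pi$. So it has two coordinates of size at least $cD$, with $c$ now depending on $\pi$. The bound $3y/4$ becomes $(1+\beta)y/2$.

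**Remark 4.4.** In [15, Theorem 4.3] the players wait while $\max_i|\tilde x^i|<f_N^{-1}(y)$, and $f_N^{-1}(0)>0$. This violates Theorem 4.2. The value proposed there in the waiting region is
$$v^i=p(\tilde x^i)+A_N(y)\cosh\Big(\tilde x^i\sqrt{2(N-1)\alpha/N}\Big),\qquad A_N'<0 .$$
The HJB system requires $v^i_y+v^i_{x^j}=0$ on the face $\tilde x^j=f_N^{-1}(y)$, for $j\neq i$. The proof checks this only from the side of the action region. For $N\ge3$ the face contains points with $\tilde x^i=0$, where the limit from the waiting side is $A_N'(y)\ne0$. For $N=2$ there are no such points.

### 4.2. The set of equilibria

**Theorem 4.5 (Characterization).** *Assume H1–H2 and the Brownian filtration. For an outcome of $C_p$ with $Y_0>0$, the following are equivalent.*

*(a) It is an NE.*

*(b) It is generated by a subgame perfect rule.*

*(c) Almost surely, $V^i_t\le p_0$ for all $i$ and all $t<\tau$.*

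*If $h(y)\le\alpha p_0$, they are also equivalent to:*

*(d) Almost surely, $S(\mathbf X_t)\le Y_t$ for all $t\le\tau$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by (4.2).

Assume (c). Since $\tau>0$ and $V^i$ is continuous, $V^i\le p_0$ on $[0,\tau]$. Use the following rule: follow the outcome until someone deviates, and run from then on. After a deviation, Lemma 3.2 applies. Before one, consider a deviation of player $i$ starting at $\theta$. If $\theta>\tau$, it has no effect. If $\theta\le\tau$, the pool is empty at or immediately after $\theta$. Her conditional cost from $\theta$ on is then at least $\min p=p_0\ge V^i_\theta$. This proves (b).

By Theorem 4.2, (a) implies (d). Conversely, assume (d) and $h(y)\le\alpha p_0$. Then $\tau<\infty$ as in Step 3, and $V^i_\tau=p_0$. Before $\tau$ we have $h^i(\mathbf X_t)\le\alpha p_0$ by (2.2). Integrating gives (c). ∎

For a small pool, therefore, every solvent way of using the fuel is an equilibrium.

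### 4.3. A Markov perfect equilibrium with a moving boundary

The rule above remembers whether anyone has deviated. We now let the stock itself carry that information.

Fix $s>0$. Put $y_0=0$ and $w_0=p_0$. As long as $y_{n-1}<s$, define
$$r_n=\min\Big(\sqrt{\alpha w_{n-1}/K},\ s-y_{n-1}\Big),\qquad y_n=y_{n-1}+r_n,$$
$$v^i_n(\mathbf x)=w_{n-1}-\mathbb E\int_0^{T(\mathbf x,r_n)}e^{-\alpha t}\big(\alpha w_{n-1}-h^i(\mathbf x+\mathbf B_t)\big)dt,\qquad w_n=v^i_n(\mathbf 0). \tag{4.3}$$
Thus $v^i_n$ is the cost of waiting until the spread reaches $r_n$ and then paying $w_{n-1}$. By symmetry, $w_n$ does not depend on $i$. We show below that $y_m=s$ for some finite $m$.

Consider the following rule.

- On $\mathcal W=\bigcup_{n=1}^m\{y=y_n,\ S(\mathbf x)<r_n\}$, all players wait.
- On $\mathcal R=\{S(\mathbf x)>0,\ y-S(\mathbf x)\in\{y_0,\dots,y_m\}\}$, all players jump to the smallest median.
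- At every other state with $y>0$, they run.

**Theorem 4.6 (Markov perfect equilibrium).** *Assume H1–H2, and let $s=y-S(\mathbf x)>0$. The rule above is well defined and Markov perfect. From $(\mathbf x,y)$ it gives $\tau>0$, wastes no fuel, and costs each player $w_m$, where $w_m<p_0$ and $w_m\le C/s^2$.*

*Proof.* **Step 1: the recursion.** On $\{S\le r_n\}$ we have $h^i\le Kr_n^2/2\le\alpha w_{n-1}/2$. So the integrand in (4.3) is positive, and
$$\tfrac12w_{n-1}\varphi(r_n)\le w_{n-1}-w_n\le w_{n-1}\varphi(r_n),\qquad\varphi(r)=1-\mathbb Ee^{-\alpha r^2T(\mathbf 0,1)} .$$
For $r\le\sqrt{\alpha p_0/K}$ we have $cr^2\le\varphi(r)\le Cr^2$ and $\varphi(r)\le1-c$. Hence $c\le1/w_n-1/w_{n-1}\le C$ at every step where $r_n=\sqrt{\alpha w_{n-1}/K}$. Along these steps, $w_n\asymp1/n$ and $y_n\asymp\sqrt n$. The recursion therefore stops at a finite $m$ with $s\le C\sqrt m$, and $w_m<w_{m-1}\le C/m\le C/s^2$.

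**Step 2: every player likes the diagonal best.** We claim that
$$w_n\le v^i_n(\mathbf x)\le w_{n-1}. \tag{4.4}$$
The upper bound follows from Step 1. For the lower bound we use Anderson's inequality [2], [6, Theorem 2.8.10]. It states that if $\mu$ is a centred Gaussian measure on a separable Banach space and $E$ is a symmetric convex Borel set, then $\mu(E+a)\le\mu(E)$ for every $a$. On $C([0,t];\mathbb R^N)$ consider
$$F(\omega)=\big(\alpha w_{n-1}-h^i(\omega_t)\big)\mathbf 1\Big\{\max_{u\le t}S(\omega_u)<r_n\Big\}.$$
This functional is nonnegative, and its superlevel sets are symmetric and convex. So $\mathbb EF(\mathbf x+\mathbf B)\le\mathbb EF(\mathbf B)$. Integrating in $t$ proves (4.4).

**Step 3: deviations.** Under the rule, player $i$ pays $v^i_n(\mathbf x)$ from $(\mathbf x,y_n)\in\mathcal W$. She pays $w_n$ from a state of $\mathcal R$ with $y-S(\mathbf x)=y_n$. All other states are covered by Lemma 3.2.

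If one player deviates, the others empty the pool as soon as the state leaves $\mathcal W\cup\mathcal R$. It suffices to show that no outcome which lies in $\mathcal W\cup\mathcal R\cup\{y=0\}$ for almost all $t$ gives any player a lower cost.

Take such an outcome. For $\mathbf q\in Q$, the process $Y-\langle\mathbf q,\mathbf X\rangle$ is a nondegenerate Brownian motion plus a process of finite variation. By the occupation time formula, it spends no time at any given level. So no time is spent in $\mathcal R$. By right-continuity, the state lies in $\overline{\mathcal W}\cup\{y=0\}$ at all times $t\ge0$.

We show by induction on $n$ that $V^i_\sigma\ge w_n$ on $\{Y_\sigma=y_n\}$, for every finite stopping time $\sigma$. This is clear for $n=0$. For $n\ge1$, let $\sigma'$ be the first time after $\sigma$ at which $Y$ drops. Before $\sigma'$ nobody acts and $S(\mathbf X)\le r_n$. So $\sigma'$ comes no later than the time at which the uncontrolled spread reaches $r_n$. Also $Y_{\sigma'}\le y_{n-1}$, so $V^i_{\sigma'}\ge w_{n-1}$. Since the integrand in (4.3) is positive,
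$$V^i_\sigma\ge w_{n-1}-\mathbb E_\sigma\int_\sigma^{\sigma'}e^{-\alpha(t-\sigma)}\big(\alpha w_{n-1}-h^i(\mathbf X_t)\big)dt\ge v^i_n(\mathbf X_\sigma)\ge w_n. \tag{4.5}$$

It remains to allow for jumps at time zero. From $(\mathbf x,y_n)\in\mathcal W$, either nobody jumps and (4.5) gives $J^i\ge v^i_n(\mathbf x)$, or $Y_0\le y_{n-1}$ and the cost is at least $w_{n-1}\ge v^i_n(\mathbf x)$.

Now start in $\mathcal R$ with $y-S(\mathbf x)=y_n$. Jumps cannot increase $Y-S(\mathbf X)$. So either $Y_0\le y_n$, or $Y_0=y_{n+1}$ and $S(\mathbf X_0)=r_{n+1}$. In the second case $v^i_{n+1}(\mathbf X_0)=w_n$. In both cases the cost is at least $w_n$. ∎

Theorems 4.2 and 4.6 together show that fuel survives time zero in some NE exactly when $y>S(\mathbf x)$.

## 5. Nash Equilibrium for Game $C_d$

We need two benchmarks. In this section the filtration is Brownian and $\mathbf x=\mathbf 0$. The controls available to a player form a closed, bounded, convex subset of $L^2(\mathbb P\otimes e^{-\alpha t}dt)^2$, so the convex minimization problems below have solutions.

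**Proposition 5.1 (One owner).** *Let $\mathbf y=(y,0,\dots,0)$. All NEs of $C_d$ have the same process $\mathbf X$. There is $c>0$ such that $J^j\le p_0-cy$ for every player $j$ and all small $y$.*

*Proof.* Only player 1 can act, so the NEs are the minimizers of $J^1$. By strict convexity, $\xi=\xi^1$ is unique. Let $W=\tilde B^1$. Conditioning a control on the path of $W$ keeps it admissible and does not raise $J^1$. Hence $\xi$ is a functional of $W$.

For $j\ne1$, the process $Z=\tilde B^j+W/(N-1)$ is uncorrelated with $W$, and so independent of it. Since $\tilde\xi^j=-\xi/(N-1)$, formula (3.4) gives
$$J^1=p_0+\mathbb E\int e^{-\alpha t}p'(W_t)\,d\xi_t+O(y^2),\qquad J^j=p_0+\mathbb E\int e^{-\alpha t}\psi_t(W_t)\,d\xi_t+O(y^2),$$
where
$$\psi_t(u)=-\frac1{N-1}\,\mathbb E\,p'\Big(Z_t-\frac u{N-1}\Big).$$
The function $\psi_t$ is odd, and $\kappa\le(N-1)^2\psi_t'\le L$. The expansion of $J^1$ holds for every admissible control.

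Split $\mathbb E\int e^{-\alpha t}|W_t|\,|d\xi_t|$ as $I_{\rm in}+I_{\rm out}$, according to whether $d\xi_t$ and $W_t$ have opposite signs or the same sign. Deleting the outward pushes lowers $J^1$ by at least $\kappa I_{\rm out}-O(y^2)$. So $I_{\rm out}=O(y^2)$. A single jump $-y\operatorname{sgn}(W_1)$ at time one shows that $J^1\le p_0-cy$ for small $y$. So $I_{\rm in}\ge cy$. Finally,
$$J^j\le p_0-\frac{\kappa I_{\rm in}-LI_{\rm out}}{(N-1)^2}+O(y^2)\le p_0-cy .\qquad∎$$

**Proposition 5.2 (Equal shares).** *Let $h(u)=u^2$ and $y^i=\bar y$ for all $i$. Then $C_d$ has an NE with*
$$J^i\le p_0-\frac{\bar y}{e\alpha}\big(\alpha^{-1/2}-\bar y\big)\qquad\text{for every }i .$$

*Proof.* Let $\boldsymbol\xi$ minimize $\Phi=\sum_jJ^j$ under the separate budgets. Write $\bar X$ and $\bar B$ for averages over the players. The derivative of $\Phi$ in a direction $\zeta$ of $\xi^i$ is $2\mathbb E\int e^{-\alpha t}(X^i_t-\bar X_t)\zeta_t\,dt$. The derivative of $J^i$ is $\frac{N-1}N$ times this. As $J^i$ is convex, $\xi^i$ is a best response when the others ignore deviations. So $\boldsymbol\xi$ is an NE.

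The minimizing $\tilde{\boldsymbol\xi}$ is unique by strict convexity, and permuting the players preserves the problem. Hence $J^i=\Phi/N$.

To bound $\Phi$, let each player jump by $-\bar y\operatorname{sgn}(B^i-\bar B)$ at time $1/\alpha$. From then on, the expected total running cost is reduced by at least
$$N\big(2\bar y\,\mathbb E|B^1_{1/\alpha}-\bar B_{1/\alpha}|-\bar y^2\big)\ge N\bar y\,(\alpha^{-1/2}-\bar y).$$
Integrate against $e^{-\alpha t}$ over $[1/\alpha,\infty)$. ∎

We do not claim that this second NE is subgame perfect.

## 6. Nash Equilibrium for Game $C$

On a general network, a player who empties her own resources leaves the others fuel to react with. Subgame perfection controls this reaction, because the argument at the largest deficit can be applied to all continuations at once.

**Theorem 6.1 (Networks).** *Assume H1–H2, and suppose every resource has at least three users. Every outcome generated by a subgame perfect rule from $(\mathbf x,\mathbf y)$ satisfies, almost surely,*
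$$\min_i|\tilde X^i_t|\le|\mathbf Y_t|\qquad\text{for all }t<\tau .$$
*Moreover, $\mathbb E\tau\le6N^2|\mathbf y|^2$.*

*Proof.* Let $\mathcal E(\mathbf x,\mathbf y)$ be the set of continuation outcomes that the rule generates after histories ending at $(\mathbf x,\mathbf y)$. Let $G_i(\mathbf x,\mathbf y)$ be the state reached when player $i$ alone jumps by $-\operatorname{sgn}(\tilde x^i)R_i(\mathbf y)$. If $\tilde x^i\ne0$, this empties all her resources. As in Lemma 3.1, each continuation outcome satisfies, for all but countably many $t$,
$$V^i_t\le\sup\big\{J^i(\boldsymbol\xi'):\boldsymbol\xi'\in\mathcal E(G_i(\mathbf X_t,\mathbf Y_t))\big\}\quad\text{a.s.} \tag{6.1}$$
This is the only consequence of subgame perfection that we use. Define the deficit $d(\mathbf x,\mathbf y)=\min_i|\tilde x^i|-|\mathbf y|$. By (2.2), no use of fuel decreases it.

**Step 1: a static estimate.** Fix a time at which (6.1) holds. Work on the event where $r=|\mathbf Y_t|>0$ and $d=d(\mathbf X_t,\mathbf Y_t)>0$. Write $z^i=\tilde X^i_t$, $s^i=\operatorname{sgn}z^i$ and $R_i=R_i(\mathbf Y_t)$. Suppose $\delta$ bounds $\delta_t$, and also bounds $\delta_{0-}$ for every outcome in every $\mathcal E(G_i(\mathbf X_t,\mathbf Y_t))$. We claim that
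$$d\le N^2(L/\kappa)\,\delta. \tag{6.2}$$

After her jump, player $i$ has no fuel. The others can change her relative position by at most $(r-R_i)/(N-1)$. By (3.2) and (6.1),
$$V^i_t\le p(|z^i|-\gamma_i)+Lr\delta,\qquad\gamma_i=R_i-\frac{r-R_i}{N-1}\le r .$$
By (3.3), for some $\mathbf b$ with $|\mathbf b|\le r$,
$$V^i_t\ge p(|z^i|+s^i\tilde b^i)-Lr\delta .$$

Every resource has at least three users, so $\sum_iR_i\ge3r$ and $\sum_i\gamma_i\ge2Nr/(N-1)$. On the other hand,
$$\Big|\sum_is^i\tilde b^i\Big|=\Big|\sum_j\tilde s^jb^j\Big|\le2r .$$
Hence some player has $\gamma_i+s^i\tilde b^i\ge2r/N^2$. Since $|z^i|-\gamma_i\ge d$ and $p'\ge\kappa d$ on $[d,\infty)$, the two bounds on $V^i_t$ give $2\kappa dr/N^2\le2Lr\delta$. This is (6.2).

**Step 2: the largest deficit over all continuations.** Let $d^*$ be the least nonnegative constant such that, in every continuation outcome, almost surely $d(\mathbf X_t,\mathbf Y_t)\le d^*$ for all $t<\tau$. It is finite by (6.2) with $\delta=\delta^*$ and right-continuity.

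Suppose $d^*>0$ and let $0<\varepsilon<d^*/2$. Consider a state with deficit $d>d^*-\varepsilon$ and sign vector $\mathbf s$, which is nonconstant by (2.2). Put $\phi_{\mathbf s}(\mathbf u)=\min_is^i\tilde u^i$. This function is positive somewhere for every nonconstant $\mathbf s$. After a Brownian increment $\mathbf u$ and any controls, the deficit is at least $d+\phi_{\mathbf s}(\mathbf u)$. So every continuation from this state exhausts the fuel by the time $\phi_{\mathbf s}$ of the increment reaches $\varepsilon$.

Some continuation outcome is at such a state before $\tau$, with positive probability, at a time when (6.1) holds. The states $G_i(\mathbf X_t,\mathbf Y_t)$ then also have deficit above $d^*-\varepsilon$. So (6.2) applies with $\delta=\max_{\mathbf s}\omega_{\phi_{\mathbf s}}(\varepsilon)$, the maximum being over nonconstant $\mathbf s$. By Lemma 3.4, this is impossible for small $\varepsilon$. Hence $d^*=0$.

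**Step 3: the lifetime.** For $t<\tau$ we now have $\min_i|\tilde x^i+\tilde B^i_t|\le|\mathbf y|$. For every $\mathbf x$, this event has probability at most $2N|\mathbf y|/\sqrt{2\pi t}$, which is below $1/2$ at $t=3N^2|\mathbf y|^2$. The Markov property gives $\mathbb E\tau\le6N^2|\mathbf y|^2$. ∎

**Remark 6.2.** Subgame perfect rules exist on all these networks. Let $u_i$ be the total stock of the resources whose first user is $i$. Let $\mathbf b$ minimize $\sum_j(\tilde x^j+\tilde b^j)^2$ subject to $|b^j|\le u_j$. Then each $b^i$ minimizes $|\tilde x^i+\tilde b^i|$ given the others. Let every player request all the fuel she can reach, split so that being served $u_i$ moves her by $b^i$. Any fuel she leaves is used at the same instant by later players, and it shifts $\tilde x^i$ by less than she could have done herself. So no deviation helps.

## 7. Comparing Games $C_p$, $C_d$ and $C$

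### 7.1. Scarce fuel

Since $h\ge0$ and $p\ge p_0$, every outcome satisfies
$$J^i\ge p_0\,\mathbb Ee^{-\alpha\tau}\ge p_0-\alpha p_0\,\mathbb E\tau. \tag{7.1}$$
Let $\vartheta_N=\mathbb E\,T(\mathbf 0,1)$ be the mean exit time from the polyhedron $\{S<1\}$.

**Theorem 7.1 (Reversal).** *Assume H1–H2. Let $\mathbf x=\mathbf 0$ and let the total stock be $y>0$.*

*(i) As $y\downarrow0$, the infimum of $J^i$ over the NEs of $C_p$ is*
$$p_0-\alpha p_0\vartheta_N\,y^2+O(y^4).$$

*(ii) For all small $y$, every player's cost under one owner is strictly lower than in any NE of $C_p$. It is also strictly lower than in any subgame perfect equilibrium of any network whose resources each have at least three users.*

*(iii) Let $h(u)=u^2$ and $y/N\le1/(1100\sqrt\alpha)$. For every $N\ge3$, every player's cost in the NE of Proposition 5.2 with $\bar y=y/N$ is strictly lower than in any NE of $C_p$.*

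*Proof.* (i) By scaling, $T=T(\mathbf 0,y)$ has mean $\vartheta_Ny^2$. Its second moment is $O(y^4)$, by the tail bound in the proof of Theorem 4.2. The lower bound follows from (7.1) and $\tau\le T$. For small $y$, the equilibrium of Theorem 4.6 has $m=1$, and its cost is at most
$$\frac K2y^2\,\mathbb ET+p_0\,\mathbb Ee^{-\alpha T}=p_0-\alpha p_0\vartheta_Ny^2+O(y^4).$$

(ii) By (7.1) and Theorems 4.2 and 6.1, all these equilibria have $J^i\ge p_0-Cy^2$. Compare with Proposition 5.1.

(iii) Here $\alpha p_0\le1/\alpha$. By (7.1) and Theorem 4.2, every NE of $C_p$ has $J^i\ge p_0-400\bar y^2/\alpha$. Compare with Proposition 5.2, using $400e+1<1100$. ∎

So when fuel is scarce, each player would rather give up her access to the pool altogether, provided a single owner remains. By Remark 4.3(a), this comparison with $C_p$ does not depend on instantaneous waste.

The number three cannot be lowered in general. For $N=2$ the players have the same cost, so joint optimal control of the pool is subgame perfect. It gains order $y$, and by (7.1) its expected lifetime is not $O(y^2)$.

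### 7.2. Abundant fuel

Part of the conclusion of [15] survives. With a fixed extra reserve, an equilibrium of the pool matches any use of the fuel on any network.

**Theorem 7.2 (A bounded reserve suffices).** *Assume H1–H2 and the Brownian filtration. There is $\rho=\rho(N,h,\alpha)$ with the following property. Let $y\ge S(\mathbf x)$, and let $\boldsymbol\xi$ be any outcome on any network with total stock $y$. Then $C_p$ with stock $y+\rho$ has a subgame perfect equilibrium whose total cost is at most $\sum_iJ^i(\boldsymbol\xi)$.*

*Moreover, for $\mathbf x=\mathbf 0$ and $y\to\infty$, the infimum of the total cost over subgame perfect equilibria of $C_p$ is $1+O(1/y)$ times its infimum over all outcomes.*

*Proof.* By Theorem 4.6, choose $\rho_1>0$ such that $w_m\le p_0/N$ whenever $s\ge\rho_1$. Put $\rho_2=\sqrt{2N\alpha p_0/k}$ and $\rho=\rho_1+\rho_2$. Regard $\boldsymbol\xi$ as an outcome of $C_p$ with stock $y$, and let $\Sigma_t=\sum_iV^i_t$. If $\Sigma_0\ge p_0$, the equilibrium of Theorem 4.6 already works.

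Otherwise let $\theta=\inf\{t:\Sigma_t\ge p_0\}$. By continuity, $\Sigma_\theta=p_0$ on $\{\theta<\infty\}$. The Cauchy–Schwarz inequality gives $\sum_ih^i\ge\frac k{2N}S^2$. Jensen's inequality gives $\mathbb E_\theta S(\mathbf X_{\theta+t})\ge S(\mathbf X_\theta)-Y_\theta$. Therefore
$$p_0=\Sigma_\theta\ge\frac k{2N\alpha}\big((S(\mathbf X_\theta)-Y_\theta)^+\big)^2,$$
that is, $S(\mathbf X_\theta)\le Y_\theta+\rho_2$.

Now start with stock $y+\rho$ and follow $\boldsymbol\xi$ on $[0,\theta]$. At $\theta$, move everyone to a median. At least $\rho_1$ remains. Waste the excess, and continue with the equilibrium of Theorem 4.6 for $s=\rho_1$.

The new total continuation cost at $\theta$ is at most $p_0=\Sigma_\theta$. So at each $t<\theta$ it is at most $\Sigma_t<p_0$, and each player's share is at most $p_0$. From $\theta$ until exhaustion, each player's continuation cost is at most $p_0$ by (4.4). Theorem 4.5 now gives the first assertion.

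Let $U(y)$ be the infimum of the total cost over all outcomes from $(\mathbf 0,y)$. The best equilibrium cost lies between $U(y)$ and $U(y-\rho)$. The function $U$ is convex and nonincreasing, and $U(y)\le C/y^2$ by Theorem 4.6. Hence
$$U(y-\rho)-U(y)\le\frac{\rho\,U(y/2)}{y/2-\rho}=O(y^{-3}).$$
It remains to show that $U(y)\ge c/y^2$. For $0<\varepsilon\le1$, every outcome satisfies
$$\mathbb E|\tilde X^1_t|+\mathbb E|\tilde X^1_{t+\varepsilon}|\ge\sqrt{2\varepsilon/\pi}-\mathbb E(Y_t-Y_{t+\varepsilon}).$$
Integrating over $t\in[0,1]$ gives
$$2\int_0^2\mathbb E|\tilde X^1_t|\,dt\ge\sqrt{2\varepsilon/\pi}-\varepsilon y .$$
For $\varepsilon=1/(2\pi y^2)$, the right side equals $1/(2\pi y)$. The Cauchy–Schwarz inequality then yields $J^1\ge c/y^2$. ∎

We leave three questions open. Theorem 6.1 does not cover resources with one or two users. We have not characterized the equilibria of $C_d$. Finally, the equilibrium of Theorem 4.6 acts by jumps, and we do not know whether $C_p$ has a Markov perfect equilibrium that acts by reflection. Any such equilibrium must stay in the cone $\{S(\mathbf x)\le y\}$ until the fuel runs out.

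## Appendix A

Consider $C_p$ with requests allowed only at multiples of $\Delta_n$, where $\Delta_n\to0$. Players observe $\mathbf B$ and past controls, and may randomize. These are ordinary discrete-time games.

**Proposition A.1.** *Assume H1–H2. Let $\boldsymbol\xi^n$ be the outcome of an $\varepsilon_n$-Nash equilibrium of the $n$th game from $(\mathbf x,y)$, with $\varepsilon_n\to0$. Give controls the topology of $L^1(e^{-t}dt)$. Then the laws of $(\mathbf B,\boldsymbol\xi^n)$ are tight, and every limit point satisfies Theorem 4.2(i)–(ii). In particular,*
$$\liminf_nJ^i(\boldsymbol\xi^n)\ge p_0\,\mathbb Ee^{-\alpha T(\mathbf x,y)} .$$

*Proof.* Nondecreasing paths with values in $[0,y]$ form a compact set, which gives tightness. Along a convergent subsequence, take an almost surely convergent representation with limit $(\mathbf B,\boldsymbol\xi)$. The controls are bounded, so all the costs below are uniformly integrable.

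Let $\mathcal T$ be the co-countable set of times $t>0$ at which the limit controls are almost surely continuous. Fix $t\in\mathcal T$ and grid dates $t_n\to t$. By monotonicity, the $n$th controls at both $t_n-$ and $t_n$ converge to the limit controls at $t$. Let $F$ be a continuous $[0,1]$-valued function of the noise and the controls at finitely many times in $\mathcal T\cap(0,t)$.

In the $n$th game, let player $i$ try to seize the pool at $t_n$ with probability $F$. The players served before her use at most $Y^n_{t_n-}-Y^n_{t_n}$. So the pool is emptied, and her relative position is at most
$$u_n=\big(|\tilde X^{n,i}_{t_n-}|-Y^n_{t_n-}\big)^++2\big(Y^n_{t_n-}-Y^n_{t_n}\big)$$
in absolute value. The equilibrium property gives
$$\mathbb E\Big[F\Big(\int_{t_n}^\infty e^{-\alpha(s-t_n)}h^i(\mathbf X^n_s)\,ds-p(u_n)\Big)\Big]\le e^{\alpha t_n}\varepsilon_n .$$
In the limit,
$$\mathbb E\Big[F\Big(\int_t^\infty e^{-\alpha(s-t)}h^i(\mathbf X_s)\,ds-p\big((|\tilde X^i_t|-Y_t)^+\big)\Big)\Big]\le0. \tag{A.1}$$

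Let $(\mathcal F_u)$ be the usual augmentation of the filtration generated by $\mathbf B$ and the limit controls. The increments of $\mathbf B$ after $t$ remain independent of each such $F$, so $\mathbf B$ is an $(\mathcal F_u)$-Brownian motion. For $u<t$, these functions $F$ approximate in $L^1$ the indicator of any event in $\mathcal F_u$. Letting $t\downarrow u$ in (A.1) gives (3.1). Now apply Theorem 4.2 and (7.1). ∎
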